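# INSTABILITY AND NONCONVERGENT RUNS OF KRUSKAL'S STEP-SIZE PROCEDURE FOR MULTIDIMENSIONAL SCALING

Claude

*Autonomous unpublished manuscript*

De Leeuw (1977) noted that convergence had been established for neither Guttman's nor Kruskal's scaling algorithm, and he supplied a theorem for the first. We show that the second, with its 1964 step-size rule, need not converge. Every smooth nondegenerate local minimum with positive stress is unstable, in metric and nonmetric scaling and in any dimension. In each dimension there are open sets of metric Euclidean data, each with an open set of starts, for which the stress oscillates forever and stays more than 30 percent above its minimum. For generic imperfect data in unweighted metric scaling on the line, convergence has probability zero once the step-sizes carry arbitrarily small random errors.

## 1: INTRODUCTION

A *configuration* is an $n\times p$ matrix $X$, whose rows $x_1,\dots,x_n$ represent $n\ge3$ objects. A gauge $\phi$ gives the distances $d_{ij}(X)=\phi(x_i-x_j)$. The data, from $m\geq1$ replications, consist of weights $w_{ijr}\ge0$ and a closed convex cone $\Gamma$ of admissible disparities. Put

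$$\tau(X)=\min_{\Delta\in\Gamma}\frac{\sum w_{ijr}(\delta_{ijr}-d_{ij}(X))^2}{\sum w_{ijr}d_{ij}^2(X)},\qquad S(X)=\tau(X)^{1/2},$$

with sums over $i<j$ and $r\le m$. The function $S$ is Kruskal's *stress*. In nonmetric scaling $\Gamma$ is defined by order relations. In metric scaling it is the ray through the observed dissimilarities, and

$$\tau(X)=1-\frac{\left(\sum w_{ijr}\delta_{ijr}d_{ij}(X)\right)^2}{\sum w_{ijr}\delta_{ijr}^2\ \sum w_{ijr}d_{ij}^2(X)}.\tag{1}$$

Stress is invariant under translation and change of scale. We therefore work on the sphere of centered configurations with $|X|=1$, where $|\cdot|$ is the root sum of squares. Write $N(Y)=Y/|Y|$.

A *start* is a configuration $X_0$ together with a step-size $\alpha_0>0$. Let $S_k=S(X_k)$, let $G_k$ be the gradient of $S$ at $X_k$ scaled to unit length, and let $\theta_k$ be the angle between $G_k$ and $G_{k-1}$. The procedure of Kruskal (1964b) is

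$$X_{k+1}=N(X_k-\alpha_kG_k),\tag{2}$$

$$\alpha_k=\alpha_{k-1}\cdot4^{\cos^3\theta_k}\cdot\frac{1.3}{1+\min(1,S_k/S_{k-5})^5}\cdot\min(1,S_k/S_{k-1}).\tag{3}$$

The three multipliers are known as the *angle factor*, the *relaxation factor* and the *good luck factor*. For the first iterations we put $S_j=S_0$ if $j<0$. The procedure stops if the gradient or the stress vanishes. Our question is whether the sequences $X_k$ and $S_k$ must converge.

## 2: PREVIOUS WORK

Stress and the procedure (2), (3) are due to Kruskal (1964a,b), who later studied the differentiability of the nonmetric loss (Kruskal, 1971). Guttman (1968) proposed an iteration that amounts to a constant step-size, and Lingoes and Roskam (1973) compared the two methods. De Leeuw (1977, section 2) listed the convergence of both as unsolved. He then used convexity to prove that Guttman's iteration improves the fit monotonically and that its accumulation points are fixed points. Rates and further results are in De Leeuw (1988, 2024). These arguments do not apply to (3), which allows the stress to increase. We know of no earlier proof or disproof of convergence for (3).

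Related multiplicative rules, driven by the agreement of successive gradients, were later used in machine learning (Riedmiller and Braun, 1993; Baydin et al., 2018). Periodic orbits are a familiar way to refute convergence. Lessard, Recht and Packard (2016) found an attracting cycle for the heavy ball method on a specially constructed function, and Goujaud, Dieuleveut and Taylor (2023) made the search for cycles systematic. The failure of (3) needs no specially constructed function. It is present at every smooth nondegenerate minimum with positive stress, and it comes from the inequality $1.3^3>2$.

Section 4 proves that all such minima are unstable. Section 5 shows that the resulting oscillation can persist forever if the fit is sufficiently good but not perfect. It does so for some start unless a ratio of Hessian eigenvalues has one exceptional value, and for an open set of starts under a spectral condition. Section 6 verifies that condition for Euclidean examples in every dimension. Section 7 treats all starts in one dimension, with random errors in the step-size. Section 8 gives a nonmetric example.

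The results have three limitations. We do not prove that failure is the typical outcome for $p\ge2$. The probability-one statement of section 7 is proved only in the presence of random errors. And later modifications of rule (3) are not covered.

## 3: PROBLEM REDUCTION: LOCAL COORDINATES

In the Euclidean case stress is invariant under $X\mapsto XQ$ for orthogonal $Q$, and we call the set of these $XQ$ the *orbit* of $X$. For other gauges we allow only $Q=I$. Given $X^*$, let $E$ be the space of centered matrices orthogonal to $X^*$ and to its orbit.

We call $X^*$ a *regular minimum* if $\tau$ is of class $C^3$ near $X^*$ and

$$\tau(N(X^*+z))=\tau(X^*)+\langle z,Hz\rangle+O(|z|^3),\qquad z\in E,$$

with $H$ symmetric and positive definite on $E$. In the Euclidean case we also require that $X^*$ have rank $p$. Put $S^*=S(X^*)$.

Every configuration near the orbit is uniquely of the form $N(X^*+z)Q$ with $z\in E$ small. The procedure commutes with rotations. Hence the *state* $(z_k,\alpha_k,S_{k-1},\dots,S_{k-4})$ determines the next state. It does so continuously as long as $z_k$ and $z_{k+1}$ are nonzero.

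**Lemma 3.1:** Put $u(z)=Hz/|Hz|$. If $|z_k|+\alpha_k$ is small and $z_k,z_{k+1}\ne0$, then

$$z_{k+1}=z_k-\alpha_ku(z_k)+O\big(\alpha_k(|z_k|+\alpha_k)\big),$$

$$\cos\theta_{k+1}=\langle u(z_k),u(z_{k+1})\rangle+O(|z_k|+\alpha_k).$$

The constants are uniform under small $C^3$ perturbations of $\tau$ that preserve its invariances, with coordinates centered at the perturbed minimum.

**Proof:** We may suppose that $Q_k=I$. By invariance the Hessian of $\tau$ at $X^*$ annihilates $X^*$ and the directions along the orbit. Thus $\nabla\tau(X_k)=2Hz_k+O(|z_k|^2)$, and $G_k=u(z_k)+O(|z_k|)$.

The derivative of the coordinate $z$ at $X^*$ is the orthogonal projection on $E$. Along the curve $\alpha\mapsto N(X_k-\alpha G_k)$ this coordinate therefore has velocity $-u(z_k)+O(|z_k|+\alpha)$. Integration gives the first formula. The second follows from $Q_{k+1}=I+O(\alpha_k)$ and $G_{k+1}=(u(z_{k+1})+O(|z_{k+1}|))Q_{k+1}$.

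A regular minimum persists under the stated perturbations, by the implicit function theorem applied to $z$. Our estimates use only bounds on $H^{-1}$, on the coordinates, and on three derivatives of $\tau$. They are therefore uniform. //

We also need to follow an orbit that repels in some directions. The next lemma is a simple instance of the method of covering relations (Zgliczyński and Gidea, 2004).

**Lemma 3.2:** Let $B$ be a topological space, $V$ a finite-dimensional normed space, and $V_r$ its closed ball of radius $r$. Let $L$ be linear on $V$ with $\|L^{-1}\|\le\kappa<1$. Suppose that $F=(F_1,F_2):B\times V_r\to B\times V$ and $J=(J_1,J_2):V_{2r}\to B\times V$ are continuous, and that

$$\|F_2(b,y)-Ly\|\le(1-\kappa)r,\qquad\|J_2(v)-v\|\le r.$$

Then for some $v$ the point $J(v)$ and all its iterates under $F$ lie in $B\times V_r$. The case $V=\{0\}$ is allowed.

**Proof:** Fix $K$. Given $(v,y_0,\dots,y_K)\in V_{2r}\times V_r^{K+1}$, define $b_0=J_1(v)$ and $b_{k+1}=F_1(b_k,y_k)$. Now make the simultaneous replacements

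$$v\leftarrow y_0+v-J_2(v),\qquad y_k\leftarrow L^{-1}\big(y_{k+1}+Ly_k-F_2(b_k,y_k)\big)\ \ (k<K),\qquad y_K\leftarrow0.$$

Because $\kappa(2-\kappa)\le1$, this maps the product of balls continuously into itself. By Brouwer's theorem there is a fixed point. At a fixed point the $(b_k,y_k)$ are the iterates of $J(v)$. The sets of $v$ that succeed up to time $K$ are thus nonempty, compact and nested, and they have a common point. //

## 4: SMALL STEPS: INSTABILITY

Near a minimum with $S^*>0$ both stress ratios in (3) are close to one. The step-size is then multiplied by approximately $0.65\cdot4^{\cos^3\theta}$. The extreme values of this factor, and a product that we shall need, are

$$U=2.6,\qquad D=0.1625,\qquad\Lambda=DU^2=\tfrac12(1.3)^3=1.0985 .$$

Define the *homogeneous model* by dropping the error terms in lemma 3.1 and setting both stress ratios equal to one. This model commutes with multiplication of $(z,\alpha)$ by a positive number.

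Let $e$ be any unit eigenvector of $H$, and let $t^*=0.415/2.0985$. Then $1-t^*-D-DU=\Lambda t^*$, and the model has the following orbit.

| $k$ | $z_k$ | $\cos\theta_k$ | $\alpha_k$ |
|---|---|---|---|
| 0 | $t^*e$ | | $1$ |
| 1 | $-(1-t^*)e$ | $-1$ | $D$ |
| 2 | $-(1-t^*-D)e$ | $1$ | $DU$ |
| 3 | $-\Lambda t^*e$ | $1$ | $\Lambda$ |

After one overshoot and two steps back, the initial situation has been reflected and enlarged by the factor $\Lambda$. The procedure itself can follow this orbit, whatever the other eigenvalues of $H$ are.

**Theorem 4.1:** Let $X^*$ be a regular minimum with $S^*>0$. There are constants $\bar\alpha,c>0$ with the following property. For every $\alpha_0\in(0,\bar\alpha]$ there is a nonempty open set of configurations $X_0$, with $|X_0-X^*|<\alpha_0$, for which some iterate has stress greater than $S^*+c$ and distance greater than $c$ from the orbit of $X^*$.

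**Proof:** Describe the state at time $k$ by $\alpha=\alpha_k$, by $v=z_k/\alpha_k$, and by $h_i=(S_{k-i}-S^*)/\alpha_k$ for $1\le i\le4$. Six steps of the homogeneous model send $v$ to a point $\Psi(v)$. The map $\Psi$ fixes $v^*=t^*e$. It is smooth near $v^*$, because the orbit in the table avoids the origin.

Suppose that $v$ is near $v^*$, that $|h_i|\le1$, and that $\alpha$ is small. The current stress and the next six are $S^*+O(\alpha^2)$, and all stress ratios are $1+O(\alpha)$. By lemma 3.1, six steps of the procedure give

$$v'=\Psi(v)+O(\alpha),\qquad\alpha'/\alpha=\Lambda^2+O(|v-v^*|+\alpha),\qquad h_i'=O(\alpha).$$

Choose $\gamma\in(0,1)$ such that $M=\Lambda^{-2\gamma}\Psi'(v^*)$ has no eigenvalue of modulus one. This excludes only finitely many $\gamma$. In the variable $w=(v-v^*)/\alpha^\gamma$ we have, for bounded $w$,

$$w'=Mw+O(\alpha^\gamma+\alpha^{1-\gamma}).$$

Split $w=(w_s,w_u)$ along the stable and unstable subspaces of $M$. Choose norms in which $M$ is a contraction on the first and $M^{-1}$ is a contraction on the second.

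We apply lemma 3.2 with $y=w_u$, $r=1$ and

$$B=\{(\alpha,h,w_s):0<\alpha\le\bar\alpha,\ |h_i|\le1,\ \|w_s\|\le1\}.$$

The map $F$ is the six-step map, except that the output coordinate $\alpha'$ is replaced by $\min(\alpha',\bar\alpha)$. The map $J$ gives the start with step-size $\alpha_0$, with $w_s=0$, and with prescribed $w_u$. For such a start $h_i=O(\alpha_0)$. All hypotheses hold if $\bar\alpha$ is small.

The resulting orbit is a true run of the procedure until the step-size at a multiple of six first exceeds $\bar\alpha$. This must happen, because until then it grows by a factor of at least $1.2$ in every six steps. At that time $t^*\bar\alpha/2\le|z|\le\bar\alpha$. Positive definiteness of $H$ gives both inequalities, with $c$ independent of $\alpha_0$. They persist for nearby $X_0$ by continuity. //

## 5: GOOD FIT: PERMANENT OSCILLATION

Theorem 4.1 leaves open the possibility that the oscillation dies out once it is large enough to affect the stress ratios. To study this we define the *full model*. Let $A$ be positive definite, put $\sigma(x)=(1+\langle x,Ax\rangle)^{1/2}$, and let

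$$x_{k+1}=x_k-\alpha_kAx_k/|Ax_k| .$$

The step-size follows (3), with $S_k=\sigma(x_k)$ and with $\theta_k$ the angle between $Ax_k$ and $Ax_{k-1}$. In this section $x_k$ denotes an iterate of the model. We first take $x$ real and $A=1$.

**Lemma 5.1:** From $x_0=2.194$ and $\alpha_0=1.328$, the pairs $(|x_k|,\alpha_k)$ of the scalar model converge to a cycle of period three. The derivative of the three-step map on states has spectral radius less than one at this cycle. Moreover $\sigma(x_k)$ lies in $[2.32,2.42]$, $[1.32,1.35]$ or $[2.85,2.92]$, according as $k\equiv0$, $1$ or $2 \pmod 3$.

**Proof:** Direct evaluation of (3) gives the following values, rounded to five decimals.

| $k$ | $x_k$ | $\sigma(x_k)$ | $\alpha_k$ |
|---|---|---|---|
| 0 | 2.19400 | 2.41115 | 1.32800 |
| 1 | 0.86600 | 1.32286 | 3.60929 |
| 2 | −2.74329 | 2.91987 | 0.58651 |
| 3 | −2.15678 | 2.37733 | 1.28541 |
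| 4 | −0.87137 | 1.32638 | 3.55041 |
| 5 | 2.67903 | 2.85958 | 0.57694 |
| 6 | 2.10209 | 2.32783 | 1.22111 |
| 7 | 0.88099 | 1.33272 | 3.56471 |
| 8 | −2.68373 | 2.86398 | 0.57927 |

The stress runs through high, middle and low values. At a high time $k\ge8$ put $x=|x_k|$, $s=\alpha_{k-1}$ and $h=|x_{k-3}|$. As long as the pattern continues, the five-step ratio is truncated to one at the high and middle times, and $\alpha_k=Ds$. The next two distances $x',x''$ from the origin and the next two step-sizes $b,c$ are then

$$x'=x-Ds,\qquad b=DUs\,\frac{\sigma(x')}{\sigma(x)},\qquad x''=x'-b,$$

$$c=\frac{2.197\,s\,\sigma(x'')}{(1+R^5)\,\sigma(x)},\qquad\text{where } R=\frac{\sigma(x'')}{\sigma(h)} .$$

Three steps are thus described by $T(x,s,h)=(c-x'',\,c,\,x)$.

For an increment $(dx,ds,dh)$ put $\xi=dx-\frac23ds$, and use the norm $\max(|\xi|,\ |ds|/1.5,\ |dh|/2.2)$. Let $\mathcal K$ be the closed ball of radius $0.003$ about

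$$\omega=(2.68343,\ 3.56306,\ 2.68343).$$

By the table, the point at time 8 is within $0.0021$ of $\omega$. To six decimals $T(\omega)=(2.683434,\ 3.563061,\ 2.683430)$, which is within $10^{-5}$ of $\omega$.

Put $q=5R^5/(1+R^5)$. Substitution of endpoints shows that on $\mathcal K$

$$x,h\in[2.676,2.691],\quad s\in[3.558,3.568],\quad x'\in[2.099,2.110],\quad b\in[1.218,1.232],$$

$$x''\in[0.867,0.892],\quad c\in[3.52,3.61],\quad q\in[0.101,0.112].\tag{4}$$

With $g(x)=x/(1+x^2)$, differentiation gives $dx'=dx-D\,ds$ and

$$dx''=dx'-b\,[\,ds/s+g(x')dx'-g(x)dx\,],$$

$$dc=c\,[\,ds/s+(1-q)g(x'')dx''-g(x)dx+q\,g(h)dh\,].$$

Substitute $dx=\xi+\frac23ds$. Then $dx''=a_1\xi+a_2ds$ and $dc=b_1\xi+b_2ds+b_3dh$, where by (4)

$$a_1\in[0.923,0.929],\qquad a_2\in[0.184,0.192],$$

$$b_1\in[0.27,0.32],\qquad b_2\in[0.50,0.54],\qquad b_3\in[0.11,0.135].$$

For an increment of norm one, the three terms in the norm of its image satisfy

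$$|dc/3-dx''|\le0.839+0.039+0.099<0.98,\qquad|dc|/1.5<0.96,\qquad|dx|/2.2<0.91 .$$

Thus $T$ has Lipschitz constant at most $0.98$ on $\mathcal K$. Since $0.98\cdot0.003+10^{-5}<0.003$, it maps $\mathcal K$ into itself. By (4) the pattern continues forever, the stress bounds hold, and the orbit converges to the fixed point of $T$.

The state contains three more stored stresses. Near the cycle they occur only in truncated ratios and are eventually discarded. They contribute only zero eigenvalues to the derivative. //

Now let $A$ have the eigenvalue 1, and place the cycle on a corresponding eigenvector. In three steps an infinitesimal component with eigenvalue $\mu$ is multiplied by

$$P(\mu)=(1-\eta_1\mu)(1-\eta_2\mu)(1-\eta_3\mu),$$

where $\eta_1=Ds/x$, $\eta_2=b/x'$ and $\eta_3=c/x''$ are evaluated on the cycle.

**Lemma 5.2:** There is an absolute constant $\mu^*\in(\frac34,1)$ such that $|P|<1$ on $(0,\mu^*)\cup(1,2]$ and $|P|>1$ on $(\mu^*,1)$.

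**Proof:** By (4) we have $\eta_1\in[0.214,0.217]$, $\eta_2\in[0.577,0.587]$ and $\eta_3\in[3.94,4.17]$. Periodicity gives $P(1)=-1$.

On $(0,1/\eta_3]$ all three factors lie in $[0,1)$. The interval $(1/\eta_3,1/\eta_2)$ contains $\frac34$ and 1, and $\log|P|$ is strictly concave on it. Its derivative at 1 is

$$-\frac{\eta_1}{1-\eta_1}-\frac{\eta_2}{1-\eta_2}+\frac{\eta_3}{\eta_3-1}<-0.27-1.36+1.35<0.$$

Also $|P(\frac34)/P(1)|<1.07\cdot1.36\cdot0.672<1$. These facts prove the assertion up to $1/\eta_2$. Finally, on $[1/\eta_2,2]$ we have $|P|\le(1-1.7\eta_1)(2\eta_2-1)(2\eta_3-1)<0.82$. //

Numerically $\mu^*$ is about $0.82$. We say that $H$ satisfies the *gap condition* if it has an eigenvalue $\lambda$ such that all its eigenvalues lie in $(0,\frac34\lambda]\cup[\lambda,2\lambda]$. Every $H$ with condition number at most two qualifies.

Call a run *oscillating* if $S_k>1.3\,S^*$ for all $k$, and

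$$S_k<1.4\,S^*\ \text{ for }k\equiv1,\qquad S_k>2.8\,S^*\ \text{ for }k\equiv2\pmod 3 .$$

In an oscillating run neither $S_k$ nor $X_k$ converges, and even the best iterate has stress more than 30 percent above the minimum.

**Theorem 5.3:** Let $\tau^0$ have a regular minimum $X^0$ with $\tau^0(X^0)=0$, with operator $H$, and with largest eigenvalue $\lambda_{\max}$. Let $\tau$ have the same invariances and be sufficiently close to $\tau^0$ in $C^3$ on a fixed neighborhood of $X^0$. Suppose that its regular minimum $X^*$ near $X^0$ has $S^*>0$.

a) If $H$ satisfies the gap condition, then a nonempty open set of starts gives oscillating runs for $\tau$.

b) If $\mu^*\lambda_{\max}$ is not an eigenvalue of $H$, then at least one start gives an oscillating run for $\tau$.

**Proof:** In case a take $\lambda$ from the gap condition, and in case b take $\lambda=\lambda_{\max}$. Put $A=H/\lambda$. Identify the spaces $E$ at $X^*$ and $X^0$ by an isometry close to the identity. Measure $z$ and $\alpha$ in units of $S^*/\sqrt\lambda$, and stress in units of $S^*$.

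As $\tau\to\tau^0$ we have $S^*\to0$. By lemma 3.1, any fixed number of steps of the rescaled procedure then converges to the same number of steps of the full model. The convergence is uniform on compact sets of states whose model iterates avoid the origin. It therefore suffices to verify the hypotheses of lemma 3.2 for the model, with room to spare in every inequality.

Write $x=\rho e+y_s+y_u$, where $\rho>0$ and $e$ is a unit eigenvector of $A$ with eigenvalue 1. The components $y_s$ and $y_u$ belong to the other eigenvalues, with $|P(\mu)|<1$ and $|P(\mu)|>1$ respectively. By lemma 5.2 these exhaust the spectrum, and in case a there is no $y_u$.

Let $\zeta$ consist of $\rho$, the step-size and the four stored stresses, and let $\zeta^*$ be its value at the high point of the cycle. The evolution of $(\zeta,y_s,y_u)$ in the model does not depend on $e$. By lemma 5.1 there is a norm in which the three-step map, restricted to $y_s=y_u=0$, contracts a small ball about $\zeta^*$.

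In three model steps each eigencomponent of $y_s$ and $y_u$ is multiplied by a scalar. This scalar tends to $P(\mu)$ as $(\zeta,y_s,y_u)\to(\zeta^*,0,0)$. We can therefore fix a small $r_0$ such that, for every sufficiently small $r$, the three-step map $F$ satisfies the conditions of lemma 3.2 strictly, with

$$B=\{(e,\zeta,y_s):\|\zeta-\zeta^*\|\le r_0,\ |y_s|\le r\},\qquad y=y_u,\qquad L=P(A).$$

Here $e$ ranges over the whole unit sphere of its eigenspace, so it needs no control.

Next choose a high time $K$ at which the orbit of lemma 5.1 satisfies $\|\zeta-\zeta^*\|<r_0/2$. Along this orbit every ratio $\alpha_k/|x_k|$ is less than 1 or greater than 3. The eigenvalues belonging to $y_u$ lie in $(\frac34,1)$. Hence

$$M=\prod_{k<K}\big(I-\alpha_kA/|x_k|\big)$$

is invertible on the space of $y_u$. Fix $e$, and let $J(v)$ be the state at time $K$ from the start $x_0=2.194\,e+M^{-1}v$, $\alpha_0=1.328$. In the model $J_2(v)=v+o(|v|)$, and $y_s$ remains zero. The conditions on $J$ thus hold strictly if $r$ is small enough.

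With $r_0$, $K$ and $r$ now fixed, the same conditions hold for the procedure itself when $\tau$ is close to $\tau^0$. Lemma 3.2 gives a run whose state is in $B\times V_r$ at all times $K+3j$. If $r_0$, $r$ and the perturbation are small, the stress bounds of lemma 5.1 show that this run is oscillating.

In case a the set $B$ is mapped into itself, and the state at time $K$ is in its interior. All nearby starts then give oscillating runs as well. //

The starts constructed here are good ones. Their distance from the minimum and their initial step-size are both of order $S^*$.

## 6: THE METRIC EUCLIDEAN CASE

Suppose that the gauge is $C^3$ away from the origin and that the points of $X^0$ are distinct. Then (1) depends continuously in $C^3$ on the weights and dissimilarities. Theorem 5.3 thus applies to all imperfect metric data sufficiently close to exact data that satisfy its hypotheses.

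We now compute $H$ for Euclidean distances and equal weights. Let $X^0$ have rank $p$ and distinct points, and take $\delta_{ijr}=d_{ij}(X^0)$. Write $\dot d_{ij}$ for the derivative of $d_{ij}$ at $X^0$ in a direction $z\in E$. We have $\sum_{i<j}d_{ij}^2=n$ and $\sum_{i<j}d_{ij}\dot d_{ij}=n\langle X^0,z\rangle=0$. Consequently

$$\langle z,Hz\rangle=\frac1n\sum_{i<j}\dot d_{ij}^{\,2}.\tag{5}$$

A complete framework that spans the space is infinitesimally rigid. Thus $H$ is positive definite, and $X^0$ is a regular minimum.

**Theorem 6.1:** The gap condition holds in each of the following cases.

a) $p=1$.

b) $p=2$, and the points lie on a circle about their centroid.

c) $2\le p<n$, and $X^0$ is sufficiently elongated. That is, it arises from a fixed configuration of rank $p$ with distinct first coordinates by multiplying all other coordinates by a sufficiently small positive number, and normalizing.

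In each case all data sufficiently close to the exact equal-weight data, and without a perfect fit, have a nonempty open set of starts with oscillating runs.

**Proof:** In case a we have $\dot d_{ij}^{\,2}=(z_i-z_j)^2$, and $H=I$.

In case b identify the plane with the complex numbers. Let point $j$ have argument $\psi_j$, and write $z_j=(r_j+\mathrm is_j)e^{\mathrm i\psi_j}$. With $\psi=\psi_j-\psi_l$,

$$\dot d_{jl}^{\,2}=\tfrac12(r_j+r_l)^2(1-\cos\psi)+\tfrac12(s_j-s_l)^2(1+\cos\psi)+(r_j+r_l)(s_j-s_l)\sin\psi .$$

Sum over all $j,l$ and use $\sum e^{\mathrm i\psi_j}=0$. This gives

$$2\sum_{j<l}\dot d_{jl}^{\,2}=n|z|^2+\Big(\sum r_j\Big)^2-\Big(\sum s_j\Big)^2-\Big|\sum z_j\Big|^2 .$$

The last three terms vanish on $E$, so $H=\frac12I$. This spectrum is known in rigidity theory; compare Jordán and Tanigawa (2022).

In case c regard the right side of (5) as a quadratic form on all centered matrices. It has $X^0$ as an eigenvector with eigenvalue 1, and the rotations are in its kernel. As the configuration flattens, the form tends to the squared length of the first column of $z$. Thus $n-2$ eigenvalues of $H$ tend to 1 and the others tend to 0. Take for $\lambda$ the smallest eigenvalue in the first group.

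The last assertion is theorem 5.3a. //

If $n\ge p+2$ or $m\ge2$, the data without a perfect fit form an open dense subset of these neighborhoods. We thus have open sets of counterexamples in every dimension.

## 7: SCALING ON THE LINE: ALL STARTS

Suppose now that every step-size, including the first, is multiplied by a random number $\varepsilon_k$ when it is computed. The $\varepsilon_k$ are independent and uniform on $[1-\epsilon,1+\epsilon]$, for an arbitrary fixed $\epsilon\in(0,10^{-3}]$. We call this the *perturbed procedure*.

**Lemma 7.1:** Let $X^*$ be a regular minimum with $S^*>0$ and with $H$ a multiple of the identity. The probability that the perturbed procedure generates an infinite sequence converging to $X^*$ is zero.

**Proof:** Put $t_k=|z_k|/\alpha_k$, and put $t_k=0$ if $X_k$ is outside the coordinate neighborhood. Consider a run that converges to $X^*$. Then $\alpha_k\to0$ by (2), and the stress ratios tend to one. By lemma 3.1,

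$$t_{k+1}=\frac{|t_k-1|+o(1)}{F_k\,\varepsilon_{k+1}},$$

where $F_k$ is the multiplier in (3). It always lies in $[D-o(1),U+o(1)]$. It is $D+o(1)$ if $t_k\le0.98$, and $U+o(1)$ if $t_k\ge1.02$.

Suppose that $t_k\le0.4$ for some large $k$. Then

$$t_{k+1}\in[3.68,6.17],\qquad t_{k+2}\in[1.02,2],\qquad t_{k+3}\le0.39,\qquad\alpha_{k+3}\ge1.09\,\alpha_k.$$

This repeats forever, contrary to $\alpha_k\to0$. So eventually $t_k>0.4$. Eventually also $|t_k-1|>0.06$, since otherwise $t_{k+1}<0.4$. Furthermore $t_{k+1}\le t_k/2$ if $t_k\ge1.06$, and $t_{k+1}<4$ if $0.4\le t_k\le0.94$. For all large $k$ we therefore have

$$t_k\in W=[0.4,0.94]\cup[1.06,4],\qquad t_{k+1}=f(t_k)/\varepsilon_{k+1}+o(1),\tag{6}$$

where $f(t)=(1-t)/D$ for $t\le1$ and $f(t)=(t-1)/U$ for $t\ge1$.

Let $C$ be the compact set of points whose iterates under $f$ all lie in $W$. Such an orbit cannot visit $[1.06,4]$ twice in succession, because the next point would be below $0.4$. An interval contained in $C$ would thus be stretched by a factor of at least $1/(DU)>2$ in every two steps. Hence $C$ contains no interval.

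By compactness there are $d,q>0$ such that, for every $t\ge0$, the point $t/\varepsilon_k$ has distance at least $d$ from $C$ with probability at least $q$. By compactness again, there are $\ell$ and $\nu\in(0,1)$ with the following property: every sequence $s_0,\dots,s_\ell$ in $W$ with $|s_{i+1}-f(s_i)|\le\nu$ has $\operatorname{dist}(s_0,C)<d$.

Consider the event that $\operatorname{dist}(t_k,C)\ge d$ and $|\varepsilon_{k+i}-1|\le\nu/10$ for $1\le i\le\ell$. The product $\varepsilon_kt_k$ is determined before $\varepsilon_k$ is drawn. The conditional probability of the event, given the earlier draws, is therefore bounded below by a positive constant. By the conditional Borel–Cantelli lemma, applied to disjoint blocks of times, the event occurs infinitely often on almost every infinite run. For large $k$ it is incompatible with (6). //

Now take metric scaling with $p=1$, $m=1$, unit weights, $d_{ij}=|x_i-x_j|$, and positive dissimilarities. For each permutation $\pi$ define the centered vector $a^\pi$ by $a_i^\pi=\sum_j\delta_{ij}\operatorname{sign}(\pi_i-\pi_j)$. On the sphere,

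$$\tau(X)=1-\frac{\rho^2(X)}{n\sum_{i<j}\delta_{ij}^2},\qquad\rho(X)=\sum_{i<j}\delta_{ij}d_{ij}(X)=\max_\pi\langle a^\pi,X\rangle .$$

Where points coincide, the procedure may use the gradient belonging to any maximizing $\pi$. Call the data *generic* if no $a^\pi$ has two equal coordinates. This excludes finitely many hyperplanes.

**Theorem 7.2:** Suppose that these data are generic and have no perfect fit. From every nonstationary start, with probability one, the perturbed procedure never stops and $X_k$ does not converge.

**Proof:** The gradient vanishes only at points $N(a^\pi)$ for which $\pi$ is maximizing. By genericity such a point has distinct coordinates. Near it $\tau=1-(1-S^{*2})/(1+|z|^2)$, so it is a regular minimum with scalar $H$. There are finitely many of these points. They are hit with probability zero, because the step-sizes have continuous distributions. By lemma 7.1 they are limits with probability zero.

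Suppose that $X_k$ converges to some other point $Y$. Then $\alpha_k\to0$. Let $a_k$ be the vector $a^\pi$ used at time $k$. For large $k$ it is also maximizing at $Y$. The vectors $g_k=a_k-\rho(Y)Y$ then belong to a finite set of nonzero vectors, and $-G_k=g_k/|g_k|+o(1)$.

Maximality gives

$$\langle a_{k+1}-a_k,X_k\rangle\le0\le\langle a_{k+1}-a_k,X_{k+1}\rangle .$$

By (2) it follows that $\langle g_{k+1}-g_k,-G_k\rangle\ge0$. Since the $g_k$ take finitely many values, $\langle g_{k+1}-g_k,g_k\rangle\ge0$ for large $k$. Hence

$$|g_{k+1}|^2\ge|g_k|^2+|g_{k+1}-g_k|^2,$$

and $g_k$ is eventually constant. But then $\cos\theta_k\to1$. As $S(Y)>0$, rule (3) gives $\alpha_{k+1}>2\alpha_k$ for large $k$, a contradiction. //

In this setting a small change in one constant removes the local instability.

**Theorem 7.3:** In the setting of theorem 7.2, replace the number 1.3 in (3) by any $\beta\in[1.1,1.25]$. If $X_0$ is sufficiently near a regular minimum $X^*$ and $\alpha_0$ is sufficiently small, then the unperturbed procedure either stops at $X^*$ or converges to it at a geometric rate.

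**Proof:** Near $X^*$ the stress depends only on the distance to $X^*$, so the iterates stay on one great circle. Up to an arbitrarily small error, the multiplier in (3) is $\beta/8$ after a step that passes $X^*$, and $2\beta$ after any other step. Unless the run stops, $X^*$ is therefore passed, by a step of size at most $\max(\alpha_0,3|z_0|)$.

After a passing step of size $s$, the distance to $X^*$ is less than $s$. Because $\frac\beta8(1+2\beta+4\beta^2)>1.1$, the minimum is reached or passed again within three steps. Because $\beta^3/2<0.98$, each of these steps has size at most $0.99s$. The result follows by induction. //

## 8: NONMETRIC MDS

Sections 3 to 5 use no special property of the cone $\Gamma$. In nonmetric scaling the optimal disparities are weighted means of distances over the blocks of a monotone regression. Where the blocks do not change, $\tau$ is as smooth as the distances. Theorem 4.1 thus applies to every nondegenerate nonmetric minimum with positive stress, $C^3$ distances and locally constant blocks.

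Oscillating runs also occur for purely ordinal data. Our example uses replications and ties, with the *secondary approach*, in which tied judgments must receive equal disparities.

Let $n\ge4$, and let $m$ equally weighted subjects rate all pairs on a common ordinal scale. Every subject gives the pair $(i,j)$ the rating $\min(|i-j|,\,n-|i-j|)$, with a single exception: the last subject gives the pair $(1,2)$ the rating 2. The cone $\Gamma$ consists of the nonnegative nondecreasing functions of the rating.

**Theorem 8.1:** For each $n\ge4$ and all sufficiently large $m$, nonmetric scaling of these data in the Euclidean plane has a nonempty open set of starts with oscillating runs.

**Proof:** Let $X^0$ be the regular $n$-gon, and let $\tau^0$ be the loss for the data without the exceptional rating. Near $X^0$ the mean distances of the rating classes are strictly increasing. This is true for the unaltered data, and also for the altered data if $m$ is large. The optimal disparities are then these class means. It follows that $\tau\to\tau^0$ in $C^3$ near $X^0$ as $m\to\infty$. Moreover $\tau>0$ there, because $d_{12}$ occurs in two classes with different means.

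In the notation of the proof of theorem 6.1b, the sum of $\dot d_{jl}$ over a rating class of the unaltered data is a multiple of $\sum r_j$. It therefore vanishes on $E$. Hence (5) also holds for $\tau^0$, and $H=\frac12I$. Theorem 5.3a applies. //
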